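# The Price of Uncertainty in Strategy-Proof and Envy-Free Multi-Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When job requirements are known, Dominant Resource Fairness (DRF) is strategy-proof, envy-free and Pareto-efficient, and it provides sharing incentive. This paper determines how much of that guarantee survives when resource bundles are assigned before requirements are realized. Suppose each requirement is known to within a factor $1+\rho$, where $0<\rho\le1$. For all $n\ge48$ users and $m\ge2$ resources, the least worst-case fraction of capacity wasted by a strategy-proof and envy-free mechanism is $\Theta(\rho)$, with absolute constants. The lower bound covers randomized mechanisms and does not decay with $n$. It extends to smooth two-good economies, so exact strategy-proofness and exact envy-freeness rule out even asymptotic Pareto efficiency in the worst case. The proof rests on a general monotonicity theorem for groups of nearly identical users. The upper bound is attained by a deterministic extension of DRF that also provides sharing incentive. Under mean–variance bounds with relative error $\sigma\le1/2$, and requirements at least half their nominal values, the optimal waste is $\Theta(\sigma)$ for two resources and $O(m^2\sqrt\sigma)$ in general.

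## 1. Introduction

A cloud scheduler often reserves processors, memory and bandwidth for users who know only roughly what their jobs will consume. These estimates come from the users, who may distort them. We ask whether such a scheduler can be fair, truthful and efficient at once.

For known requirements, DRF achieves all three [8, 14, 17]. Later work trades fairness against total welfare [11] and bounds the welfare cost of strategy-proofness [15]. These results concern users who need resources in fixed proportions. On the classical domains of exchange economies, strategy-proofness and exact efficiency conflict with minimal fairness [10, 19, 22]. For homogeneous utilities, the truthful Partial Allocation mechanism guarantees each user a fraction $1/e$ of her proportionally fair utility. It is envy-free for linear and for Leontief utilities [4].

The usual remedy for these conflicts is a large market. Efficient and fair mechanisms can become approximately truthful [1, 5, 7]. Exactly truthful mechanisms can become approximately efficient and fair [9, 12]. The closest negative result is due to Barberà and Jackson [2]. Their rules stay inefficient in large economies, but are assumed to be deterministic, anonymous, non-bossy and individually rational, and to discard nothing. We know of no earlier bound on Pareto inefficiency, uniform in the number of users, that follows from strategy-proofness and envy-freeness alone.

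Our starting point is the work of Lei, Singla and Mehrotra [13], who extend fairness on dominant shares to random requirements described by ambiguity sets. They study stochastic forms of Pareto efficiency, sharing incentive and envy-freeness. In their definition, envy arises only if another allocation dominates one's own in every scenario. Their experiments suggest that rough distributional information performs about as well as full information. They do not consider strategy-proofness. We restore this fourth property, and we measure envy by each user's own worst-case expected throughput.

### 1.1. Contributions

We first prove that strategy-proofness and envy-freeness together constrain whole groups. If the common utility function of a group increases pointwise, the utility attained by the group cannot fall, up to arbitrarily small perturbations of its reports (Theorem 1). The theorem requires bounded utilities and a segment of admissible types. It needs no continuity of the mechanism, and the group may have any size.

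A group can affect scarcity even in a very large market. We use this to show that every strategy-proof and envy-free mechanism for $n\ge48$ users wastes at least $\rho/60000$ of capacity in the worst case, for $0<\rho\le1$ (Theorem 2). The same argument gives a constant lower bound for smooth two-good economies (Corollary 1). We have not optimized the constants.

We then construct a mechanism that is exactly strategy-proof and envy-free, provides sharing incentive, and wastes at most $4\rho$ for all $n$ and $m$ (Theorem 3). The scheduler needs only the ranges of the requirements, after which users choose from a common menu. Eliciting full distributions can therefore improve the worst-case waste by at most a constant factor. Theorem 4 treats mean–variance information, where our bounds match for two resources only.

Section 2 gives the model. Section 3 defines the fairness properties and states the lower bounds. Section 4 presents the mechanism, Section 5 treats mean–variance information, and Section 6 concludes. All proofs are in the appendices.

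## 2. Proposed Model

There are $n$ users and $m\ge2$ divisible resources. Unless stated otherwise, units are chosen so that the capacity vector is $c=n\mathbf 1$. We write $\|\cdot\|$ for the maximum norm, and $\vee,\wedge$ for coordinatewise maximum and minimum. An allocation consists of bundles $a_j\in\mathbb R^m_{\ge0}$ with $\sum_ja_j\le c$. If one job requires $r\in\mathbb R^m_{>0}$, a bundle $a$ runs
$$N(a,r)=\min_i\,a_i/r_i$$
jobs. For known requirements $r_j$, DRF gives user $j$ the bundle $t\,r_j/\|r_j\|$, where $t$ is as large as capacity allows.

### 2.1. Stochastic Allocation Model

The private type of user $j$ consists of a nominal vector $z_j\in\mathbb R^m_{>0}$ and a nonempty ambiguity set $\mathcal P_j$ of distributions for her requirement vector $\tilde r$. Her utility is
$$u_j(a)=\inf_{\mathbb P\in\mathcal P_j}\mathbb E_{\mathbb P}\big[N(a,\tilde r)\big].$$
Full information is the case in which $\mathcal P_j$ is a singleton. We consider two domains of types.

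***Box ambiguity $\mathcal B_\rho$.*** Every $\mathbb P\in\mathcal P_j$ is supported on $\{r:z_j\le r\le(1+\rho)z_j\}$. Any further moment restrictions are allowed.

***Mean–variance ambiguity $\mathcal V_\sigma$.*** Every $\mathbb P\in\mathcal P_j$ satisfies $\mathbb E_{\mathbb P}(\tilde r_i/z_{ij}-1)^2\le\sigma^2$ for all $i$, and $\tilde r\ge z_j/2$ almost surely. The support need not be bounded.

On both domains, $u_j$ is continuous, concave, nondecreasing and homogeneous of degree one.

The model of [13] fixes job counts and imposes chance constraints on the pooled load. Here, as in DRF, the scheduler fixes bundles. Job counts then adjust to the realized requirements, so capacity is never exceeded.

A *mechanism* maps reported types to a lottery $(A_1,\dots,A_n)$ over allocations. We write $U_j=\mathbb E\,u_j(A_j)$.

## 3. Stochastic Fairness Properties

***Incentives and fairness.*** For randomized mechanisms we use the ex-ante notions. These are the weaker ones, so our lower bounds also cover the ex-post notions.

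**Definition 1.** A mechanism is *strategy-proof* if no user can raise $\mathbb E\,u_j(A_j)$ by reporting another type, whatever the others report. It is *envy-free* if $U_j\ge\mathbb E\,u_j(A_k)$ for all $j,k$ at every profile. It provides *sharing incentive* if $U_j\ge u_j(c/n)$ for all $j$ at every profile.

***Pareto efficiency.*** We measure inefficiency by Debreu's coefficient of resource utilization [6].

**Definition 2.** The *waste* of an outcome is $1-\lambda^*$, where
$$\lambda^*=\inf\Big\{\lambda\ge0:\ \text{some bundles } b_j \text{ satisfy } u_j(b_j)\ge U_j \text{ for all } j \text{ and } \textstyle\sum_jb_j\le\lambda c\Big\}.$$
The waste of a mechanism is the supremum over profiles.

By homogeneity, an outcome has waste $w<1$ when all utilities could be multiplied simultaneously by $1/(1-w)$, and by no more. No welfare function is involved. With known requirements, DRF has waste zero.

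***Monotonicity for groups.*** Strategy-proofness concerns one user at a time. Combined with envy-freeness, it restricts simultaneous changes of type. The next theorem uses nothing about the resource model.

**Theorem 1.** *Let $u^0\le u^1$ be utility functions that are bounded on feasible bundles. Consider a strategy-proof and envy-free mechanism for which $u^s=(1-s)u^0+su^1$ is an admissible type for every $s\in[0,1]$. Fix a nonempty set $G$ of users and the reports of all other users. For $t\in[0,1]^G$, let $U_j(t)$ be the utility of $j\in G$ when each $k\in G$ has and reports the type $u^{t_k}$. Then*
$$W(s)=\lim_{\delta\downarrow0}\ \sup\big\{U_j(t):\ j\in G,\ |t_k-s|\le\delta\text{ for all }k\in G\big\}$$
*is nondecreasing on $[0,1]$.*

Such segments arise naturally under uncertainty, because mixing two requirement distributions mixes the corresponding utilities.

***A lower bound for large markets.*** Efficiency and envy-freeness can force the opposite of Theorem 1.

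**Theorem 2.** *Let $n\ge48$, $m\ge2$ and $0<\rho\le1$. Every strategy-proof and envy-free mechanism on $\mathcal B_\rho$, randomized or not, has waste at least $\rho/60000$. This holds even if all users have the same publicly known box, each ambiguity set is one distribution with at most two atoms, and only one resource has a random requirement.*

In the proof, up to a quarter of the users come to need less of resource 1. This moves the bottleneck to resource 2, which they use relatively heavily. Two small sets of users with random requirements force every envy-free, nearly efficient outcome to divide the bottleneck almost equally. The group therefore loses from its own improvement, contradicting Theorem 1.

The instance draws on two classical ideas. One is immiserizing growth [3]. The other is that diverse tastes push envy-free efficient allocations toward equal incomes [21]. The conclusion does not depend on kinks in the utilities.

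**Corollary 1.** *Consider two goods and the domain of continuous, concave, degree-one homogeneous utilities that are smooth, strictly increasing and strictly quasi-concave on the open orthant. For every $n\ge48$, every strategy-proof and envy-free mechanism on this domain has waste at least $1/60000$.*

The bound passes to every larger domain. The large-market results cited in Section 1 relax truthfulness or fairness. Corollary 1 shows that, for worst-case guarantees on such domains, some relaxation is necessary.

## 4. A Common-Menu Algorithm

If all users choose from one menu, there is no envy. The difficulty is that the menu must respond to the reports, so a user may try to influence it. Running DRF on the nominal vectors does not solve this problem, because a user may prefer other proportions within her box.

We test each bundle in a hypothetical economy. In that economy, every user who might want the bundle receives exactly that bundle. Every other user receives a comparable bundle close to her own proportions. The use of such hypothetical economies is inspired by serial cost sharing [16].

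Let $\kappa=1+\rho$ and $\eta_j=z_j/\|z_j\|$, and define
$$C_j=\{a:\ sz_j\le a\le\kappa sz_j\text{ for some }s\ge0\},\qquad \Lambda_j(a)=\big(a\vee\kappa^{-1}\|a\|\eta_j\big)\wedge\kappa\|a\|\eta_j .$$

> **Algorithm 1 (Common-Menu DRF).**
>
> **Step 1.** Collect $z_1,\dots,z_n$ and post the menu
> $$M=\{a\ge0:\ a\le\mathbf 1\}\ \cup\ \Big\{a\ge0:\ \kappa^2\sum_{k=1}^n\Lambda_k(a)\le n\mathbf 1\Big\}.$$
> **Step 2.** Give each user $j$ a bundle that maximizes $u_j$ over $M\cap C_j$.

For $\rho=0$ the algorithm is DRF.

**Theorem 3.** *For all $n$, $m$ and $\rho\ge0$, Algorithm 1 on $\mathcal B_\rho$ is feasible, strategy-proof and envy-free, and it provides sharing incentive. Its waste is at most $1-\kappa^{-4}\le4\rho$. In every realization, each user runs at least $\kappa^{-6}$ times as many jobs as she would under DRF with all realized requirements known in advance.*

**Corollary 2.** *For $n\ge48$, $m\ge2$ and $0<\rho\le1$, the least waste of a strategy-proof and envy-free mechanism on $\mathcal B_\rho$ lies between $\rho/60000$ and $4\rho$. The same bounds hold if the mechanism must also be deterministic and provide sharing incentive.*

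## 5. Mean–Variance Information

With unbounded support, a user may value every additional unit of every resource. She can then no longer be confined to a narrow cone at no cost. A small variance still suffices for small waste.

**Theorem 4.** *Let $0<\sigma\le1/2$ and consider the domain $\mathcal V_\sigma$.*

*(a) For $n\ge48$ and $m\ge2$, every strategy-proof and envy-free mechanism has waste at least $\sigma/30000$.*

*(b) For $m=2$ and every $n$, some deterministic strategy-proof and envy-free mechanism provides sharing incentive and has waste at most $17\sigma$.*

*(c) For all $n$ and $m$, some deterministic strategy-proof and envy-free mechanism has waste at most $\omega=15m^2\sqrt\sigma$ and guarantees $U_j\ge(1-\omega)u_j(c/n)$ for every $j$.*

The mechanism in (b) is the known rule of fixed-price trade with uniform rationing [2, 20]. Our contribution there is its efficiency bound. In (c), the menus depend only on the nominal vectors and on $\sigma$, and sharing incentive holds only approximately.

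## 6. Conclusions

Under box uncertainty of relative width $\rho\le1$, three of the four properties of DRF can be kept exactly, at an efficiency loss of order $\rho$. With at least 48 users this order is optimal. Randomization, full distributional information and a larger population do not improve it. The obstruction is Theorem 1, which applies to any allocation problem whose types contain a suitable segment.

For three or more resources under mean–variance information, a gap remains between $\sigma$ and $\sqrt\sigma$. We also do not know whether exact sharing incentive can be added in that case while the waste still vanishes with $\sigma$.

## Appendix A. Proof of Theorem 1

Choose $B$ with $0\le u^1-u^0\le B$ on feasible bundles. Let $q_j(t)\in[0,B]$ be the expectation of $u^1-u^0$ under the lottery of user $j$ at profile $t$. Type $u^s$ values that lottery at $U_j(t)+(s-t_j)q_j(t)$. Strategy-proofness and envy-freeness therefore give, for $j,k\in G$ and $s\in[0,1]$,
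$$U_j(s,t_{-j})\ge U_j(t)+(s-t_j)\,q_j(t),\tag{1}$$
$$U_k(t)\ge U_j(t)+(t_k-t_j)\,q_j(t).\tag{2}$$
By (1), $U_j$ is convex, nondecreasing and $B$-Lipschitz in $t_j$, as is standard [18]. By (2), $|U_j(t)-U_k(t)|\le B|t_j-t_k|$. The function $W$ is bounded and upper semicontinuous by construction.

We use induction on $|G|$, proving the claim for all reports outside $G$ at once. If $G=\{j\}$, then $W=U_j$, which is nondecreasing.

Let $|G|\ge2$. Fix distinct $j,k\in G$ and $s\in[0,1)$. Since the utilities of members differ by at most $B$ times the difference of their parameters, there are profiles $t^\nu\to(s,\dots,s)$ with $U_j(t^\nu)\to W(s)$. The functions
$$F_\nu(x)=U_j(x,t^\nu_{-j})$$
are convex, uniformly bounded and $B$-Lipschitz on $[0,1]$. Along a subsequence they converge uniformly to a convex Lipschitz function $F$ with $F(s)=W(s)$.

Take $h>0$ with $s+2h\le1$. Move only user $j$, to obtain the profile $p^\nu=(s+h,t^\nu_{-j})$. Inequality (1) gives
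$$h\,q_j(p^\nu)\le F_\nu(s+2h)-F_\nu(s+h).$$
Substituting this in (2) yields
$$U_k(p^\nu)\ge2F_\nu(s+h)-F_\nu(s+2h)-B|t_k^\nu-s|.\tag{3}$$

Let $\widehat W$ be the function in the theorem for the group $G\setminus\{j\}$, with the report of $j$ fixed at $u^{s+h}$. Then
$$W(s+h)\ \ge\ \widehat W(s+h)\ \ge\ \widehat W(s)\ \ge\ 2F(s+h)-F(s+2h).$$
The first inequality follows from the definitions, the second from the induction hypothesis, and the third from (3). Since $F$ has a finite right derivative at $s$, the last expression equals $F(s)+o(h)$. Hence
$$\liminf_{h\downarrow0}\frac{W(s+h)-W(s)}h\ge0\qquad\text{for every }s\in[0,1).\tag{4}$$

Finally, fix $s_0<s_1$ and $\delta>0$. The set
$$\{s\in[s_0,s_1]:W(s)\ge W(s_0)-\delta(s-s_0)\}$$
contains $s_0$ and is closed by upper semicontinuity. By (4), its largest element must be $s_1$. Letting $\delta\downarrow0$ gives $W(s_1)\ge W(s_0)$. $\square$

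## Appendix B. Proofs of the Lower Bounds

### B.1. Passing to limits

**Lemma 1.** *Let $u_j^\nu$ and $u_j$ be continuous, concave and homogeneous of degree one, with $u_j(c)>0$ and $u_j^\nu\to u_j$ uniformly on bounded sets. Suppose the lottery $A^\nu$ is envy-free with waste at most $w$ for $(u^\nu_j)_j$. Then some lottery $A$ is envy-free with waste at most $w$ for $(u_j)_j$, and $U_j^\nu\to U_j$ for all $j$ along a subsequence.*

*Proof.* The set of allocations is compact, so a subsequence of the lotteries converges weakly to some $A$. Then $\mathbb E\,u_j^\nu(A_k^\nu)\to\mathbb E\,u_j(A_k)$ for all $j,k$. Thus $A$ is envy-free and the utilities converge.

Suppose $u_j(b_j)\ge U_j$ for all $j$ and $\sum_jb_j\le\lambda c$. Let $\delta>0$. Concavity and homogeneity give
$$u_j(b_j+\delta c/n)\ge U_j+\delta u_j(c)/n>U_j.$$
So $u_j^\nu(b_j+\delta c/n)\ge U_j^\nu$ for all $j$ and large $\nu$, which implies $\lambda+\delta\ge1-w$. Now let $\delta\downarrow0$. $\square$

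### B.2. The instance

Set
$$\kappa=1+\rho,\qquad \xi=1+\frac\rho2,\qquad \beta=\frac1{16},\qquad k=\Big\lfloor\frac n{48}\Big\rfloor,\qquad \gamma=1+\rho\Big(1-\frac{12k}n\Big).$$
Then $n/k\le96$ and $\xi\le1+3\rho/4\le\gamma\le\kappa\le2$.

Change the unit of resource 1 so that its capacity is $\gamma n$. The other capacities remain $n$. This changes neither the domains nor Definitions 1 and 2.

All requirements have the form $(\theta,1,\dots,1)$ with $\theta\in[1,\kappa]$, so every user has nominal vector $\mathbf 1$. Write
$$\varphi_\theta(a)=\min\{a_1/\theta,a_2,\dots,a_m\}.$$
Note that $\varphi_\theta$ is nonincreasing in $\theta$, while $\theta\varphi_\theta$ is nondecreasing in $\theta$. For a lottery, put
$$x_j=\kappa\,\mathbb E\,\varphi_\kappa(A_j),\qquad y_j=\mathbb E\,\varphi_1(A_j).$$
Then
$$x_j/\kappa\le y_j\le x_j,\qquad\sum_jx_j\le\gamma n,\qquad\sum_jy_j\le n.\tag{5}$$

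There are four sets of users.

| Set | Size | Utility function | Value of own lottery |
|---|---|---|---|
| $S$ | $n-14k$ | $\kappa\varphi_\kappa$ | $x_j$ |
| $H$ | $k$ | $(1-\beta)\kappa\varphi_\kappa+\beta\varphi_1$ | $(1-\beta)x_j+\beta y_j$ |
| $L$ | $k$ | $\beta\kappa\varphi_\kappa+(1-\beta)\varphi_1$ | $\beta x_j+(1-\beta)y_j$ |
| $G$ | $12k$ | $u^s=(1-s)\varphi_\xi+s\varphi_1$ | $y_j$ when $s=1$ |

Each function is a positive multiple of the expected throughput under a distribution with at most two atoms. These multiples do not affect Definitions 1 and 2. Also $u^0\le u^1$.

**Lemma 2.** *Suppose all users in $G$ have type $u^0$. In any envy-free lottery with waste at most $w$, the utility $V_0$ of any member of $G$ satisfies*
$$\xi V_0\ge1+\tfrac{11}{16}\rho-2882\,w.$$

*Proof.* We first show that resource 1 is the bottleneck. Define
$$(X_j,\pi_j)=\begin{cases}(U_j,\,1/\kappa),&j\in S,\\(\xi U_j,\,1/\xi),&j\in G,\\(U_j,\,1),&j\in H\cup L.\end{cases}$$
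The bundle $b_j=X_j(1,\pi_j,\dots,\pi_j)$ gives user $j$ utility $U_j$, and $X_j\le x_j$ in every case.

Users in $S$ envy nobody, so $X_j=\bar x:=\max_ix_i$ for all $j\in S$. The number $\pi_j-1/\gamma$ is nonpositive on $S$ and nonnegative elsewhere. Therefore
$$\sum_jX_j\Big(\pi_j-\frac1\gamma\Big)\le\bar x\sum_j\Big(\pi_j-\frac1\gamma\Big)=\frac{\bar x\rho k}\kappa\Big(\frac{12}{2+\rho}+2-\frac{12}\gamma\Big)\le0.$$
The last step uses $\gamma\le1+\rho$ and $(1+\rho)(2+\rho)\le6$.

Thus the bundles $b_j$ use at least as large a fraction of resource 1 as of any other resource. The waste bound gives $\sum_jX_j\ge(1-w)\gamma n$. With (5), this implies
$$\bar x\ge(1-w)\gamma,\qquad\sum_j(x_j-X_j)\le w\gamma n.$$
For $h\in H$ we have $x_h-X_h=\beta(x_h-y_h)$. Hence some $h\in H$ satisfies
$$x_h-y_h\le\frac{w\gamma n}{\beta k}\le3072\,w.$$
This user does not envy the users in $S$. By (5),
$$U_h\ge\Big(1-\beta+\frac\beta\kappa\Big)\bar x\ge\Big(1-\frac{\beta\rho}\kappa\Big)(1-w)\gamma\ge\gamma-\beta\rho-2w.$$
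No member of $G$ envies $h$, and $\xi\varphi_\xi\ge\varphi_1$. Consequently
$$\xi V_0\ge y_h=U_h-(1-\beta)(x_h-y_h)\ge\gamma-\frac\rho{16}-2882\,w.$$
The claim follows from $\gamma\ge1+3\rho/4$. $\square$

**Lemma 3.** *Suppose all users in $G$ have type $u^1$. In any envy-free lottery with waste at most $w$, the utility $V_1$ of any member of $G$ satisfies*
$$V_1\le1+\tfrac1{16}\rho+1440\,w.$$

*Proof.* We now show that resource 2 is the bottleneck. Let $Y_j=U_j/u_j(\kappa,1,\dots,1)$. For every user $j$, the function $u_j/u_j(\kappa,1,\dots,1)$ is a convex combination of $\varphi_\kappa$ and $\varphi_1$. Together with envy-freeness, this gives
$$y_j\ge Y_j\ge x_l/\kappa\qquad\text{for all users }j,l.\tag{6}$$
Summing over $j$ and using (5), we obtain $x_l/\kappa\le1$ for every $l$.

Let $b_j=Y_j\mathbf 1$ for $j\in G$, and $b_j=Y_j(\kappa,1,\dots,1)$ otherwise. Then $u_j(b_j)=U_j$. Members of $G$ envy nobody, so $Y_j=V_1=\max_iy_i$ on $G$, and $Y_j\le V_1$ elsewhere. Hence
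$$\sum_jb_{1j}-\gamma\sum_jY_j\le V_1\big[(\kappa-\gamma)(n-12k)-(\gamma-1)12k\big]=0.$$
So these bundles use at most the fraction $\frac1n\sum_jY_j$ of every resource. The waste bound and (5) give $\sum_j(y_j-Y_j)\le wn$.

For $l\in L$,
$$y_l-Y_l=\frac{\beta\kappa}{1+\beta\rho}\Big(y_l-\frac{x_l}\kappa\Big)\ge\beta\Big(y_l-\frac{x_l}\kappa\Big).$$
Thus some $l\in L$ has $y_l-x_l/\kappa\le wn/(\beta k)\le1536\,w$. By (5), this user values the lottery of a member of $G$ at no less than $V_1$. Envy-freeness now gives
$$V_1\le U_l=(1+\beta\rho)\frac{x_l}\kappa+(1-\beta)\Big(y_l-\frac{x_l}\kappa\Big)\le1+\frac\rho{16}+1440\,w.\qquad\square$$

### B.3. Proof of Theorem 2

Let the mechanism have waste at most $w$ on this instance. Let $V_0$ be the utility of a member of $G$ when all of $G$ has type $u^0$. Theorem 1 gives $W(1)\ge W(0)\ge V_0$.

So there are profiles $t^\nu\to(1,\dots,1)$ along which the utility of a fixed member of $G$ converges to a limit $V_1\ge V_0$. By Lemma 1, this utility is attained by a lottery to which Lemma 3 applies. Since $\xi=1+\rho/2\le3/2$, Lemmas 2 and 3 give
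$$1+\frac{22}{32}\rho-2882\,w\ \le\ \xi V_0\ \le\ \xi V_1\ \le\ 1+\frac{19}{32}\rho+2160\,w.\tag{7}$$
Hence $w\ge3\rho/(32\cdot5042)>\rho/60000$. $\square$

### B.4. Proof of Corollary 1

Take $m=2$ and $\rho=1$. For each integer $p\ge1$, replace $\varphi_\theta$ in the table by
$$\varphi^p_\theta(a)=\big((a_1/\theta)^{-p}+a_2^{-p}\big)^{-1/p},$$
extended by zero to the boundary of the orthant. Positive combinations of these functions lie in the stated domain. Moreover, $\varphi^p_\xi\le\varphi^p_1$ and $2^{-1/p}\varphi_\theta\le\varphi_\theta^p\le\varphi_\theta$.

For each $p$, Theorem 1 gives a profile within $1/p$ of $(1,\dots,1)$ at which some member of $G$ has utility at least the group's common utility at $(0,\dots,0)$, minus $1/p$. Let $p\to\infty$ and apply Lemma 1 to both sequences of lotteries. The limits satisfy the hypotheses of Lemmas 2 and 3, with $V_1\ge V_0$. So (7) holds. $\square$

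## Appendix C. Proof of Theorem 3

Each $\Lambda_j$ is continuous and coordinatewise nondecreasing, and
$$\kappa^{-1}\|a\|\eta_j\le\Lambda_j(a)\le\kappa\|a\|\eta_j.\tag{8}$$
Hence $M$ is compact and downward closed, and the maximizers in Step 2 exist.

If $sz_j\le a\le\kappa sz_j$, then $s\|z_j\|\le\|a\|\le\kappa s\|z_j\|$. So $a$ lies between the two bounds in (8), and
$$\Lambda_j(a)=a\qquad\text{for }a\in C_j.\tag{9}$$

Define the trimmed bundle $T_j(a)=a\wedge\kappa N(a,z_j)z_j$. It lies in $C_j$ and is at most $a$. For $z_j\le r\le\kappa z_j$ and every $i$,
$$\kappa N(a,z_j)\,z_{ij}/r_i\ge N(a,z_j)\ge N(a,r).$$
Hence $N(T_j(a),r)=N(a,r)$, and so $u_j(T_j(a))=u_j(a)$. It follows that the bundle $a_j$ chosen in Step 2 maximizes $u_j$ over all of $M$.

***Envy-freeness and sharing incentive.*** The menu $M$ contains every $a_k$, and it contains $\mathbf 1$.

***Feasibility.*** Let user $j$ attain $t=\max_k\|a_k\|$. If $t\le1$, feasibility is immediate. Otherwise $a_j$ lies in the second part of the menu. By (8) and (9),
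$$a_k\le\kappa t\,\eta_k\le\kappa^2\Lambda_k(a_j)\qquad\text{for every }k.$$
Summing over $k$ gives $\sum_ka_k\le n\mathbf 1$.

***Strategy-proofness.*** Suppose user $j$ reports another type, with map $\Lambda_j'$, and receives $a$. Let $b=T_j(a)$, computed from her true box. If $a\le\mathbf 1$, then $b\in M$. Otherwise $a$ lies in the second part of the altered menu. Applying (9) to both types gives
$$\Lambda_j(b)=b\le a=\Lambda'_j(a).$$
Monotonicity gives $\Lambda_k(b)\le\Lambda_k(a)$ for $k\ne j$. So $b$ again lies in the truthful menu $M$. In both cases $u_j(a)=u_j(b)\le u_j(a_j)$.

***Waste.*** Let $D=\|\frac1n\sum_k\eta_k\|$ and $t_0=1/(\kappa^3D)$. By (8), $t_0\mathbf 1\in M$. Since $N(\cdot,z_j)/\kappa\le u_j\le N(\cdot,z_j)$, every bundle $b_j$ with $u_j(b_j)\ge u_j(a_j)$ satisfies $N(b_j,z_j)\ge t_0/(\kappa\|z_j\|)$. That is,
$$b_j\ge\frac{\eta_j}{\kappa^4D}.\tag{10}$$
Some coordinate of $\sum_jb_j$ is then at least $n\kappa^{-4}$. So the waste is at most $1-\kappa^{-4}$.

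***Comparison with DRF.*** Let $r_1,\dots,r_n$ be the realized requirements. Since $r_k/\|r_k\|\ge\eta_k/\kappa$, DRF would give user $j$ at most $\kappa/(D\|z_j\|)$ jobs. By (10) with $b_j=a_j$, she runs at least $1/(\kappa^5D\|z_j\|)$ jobs under Algorithm 1. $\square$

## Appendix D. Proof of Theorem 4

***Part (a).*** A type in $\mathcal B_{2\sigma}$ becomes a type in $\mathcal V_\sigma$ when the center of its box is taken as the nominal vector. Apply Theorem 2 with $\rho=2\sigma$.

***A common estimate.*** Fix a type in $\mathcal V_\sigma$ and a distribution in its ambiguity set, and let $R_i=\tilde r_i/z_{ij}$. Then
$$\mathbb E\max_iR_i\le1+\Big(\sum_i\mathbb E(R_i-1)^2\Big)^{1/2}\le1+\sigma\sqrt m .$$
Since $R_i\ge1/2$, we also have $\mathbb E[1/R_i]\le1+2\,\mathbb E|R_i-1|\le1+2\sigma$. It follows that
$$\frac{N(a,z_j)}{1+\sigma\sqrt m}\le u_j(a)\le(1+2\sigma)N(a,z_j).$$
The lower bound uses Jensen's inequality. The upper bound uses a resource that attains the minimum in $N(a,z_j)$.

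Put $\varepsilon=4\sigma\sqrt m$, so that $(1+\sigma\sqrt m)(1+2\sigma)\le1+\varepsilon$. For any chosen rescaling of $z_j$, we may therefore multiply $u_j$ by a positive constant so that
$$N(a,z_j)\le u_j(a)\le(1+\varepsilon)N(a,z_j).\tag{11}$$

***Part (b).*** Scale so that $z_{1j}+z_{2j}=2$. Let $p_j$ maximize the concave function $g_j(s)=u_j(s,2-s)$ on $[0,2]$. User $j$ receives $(s_j,2-s_j)$, where
$$s_j=\min(p_j,\tau)\ \text{ if }\textstyle\sum_kp_k\ge n,\qquad s_j=\max(p_j,\tau)\ \text{ otherwise},$$
and $\tau$ is chosen so that $\sum_js_j=n$. By the symmetry between the two resources, assume that the first case holds. Then $\tau\ge1$.

A user with $s_j=p_j$ has her best point on the line. Any other user has $s_j=\tau<p_j$, which is at least $1$ and at least every $s_k$. No report gives her more than $\tau$, because each other user $k$ would then still receive at least $s_k$. Since $g_j$ is nondecreasing on $[0,p_j]$, all three properties in Definition 1 follow.

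For the waste, (11) gives $g_j(p_j)\ge g_j(z_{1j})\ge1$. Hence $(1+\varepsilon)(2-p_j)\ge z_{2j}$, and so $s_j\le p_j\le z_{1j}+2\varepsilon$. Monotonicity of $g_j$ on $[0,p_j]$ and (11) now give
$$z_{1j}\,g_j(s_j)\ge\min(s_j,z_{1j})\ge s_j-2\varepsilon .$$
Any bundle $b_j$ with $u_j(b_j)\ge g_j(s_j)$ therefore has $b_{1j}\ge(s_j-2\varepsilon)/(1+\varepsilon)$. Summing over $j$ shows that the waste is at most $3\varepsilon\le17\sigma$.

***Part (c).*** If $\omega\ge1$, use the equal split. Otherwise scale so that $\|z_j\|=1$, and set
$$\delta=\sqrt{\varepsilon/m},\qquad\alpha=2\varepsilon/\delta,\qquad\zeta=3\alpha+\delta m=7\sqrt{\varepsilon m}.$$
Then $\zeta\le14m\sqrt\sigma<1$ and $\varepsilon+m\zeta\le\omega$. In this part, define
$$\Lambda_k(a)=\big(a\vee\|a\|(z_k-\alpha\mathbf 1)\big)\wedge\|a\|(z_k+\alpha\mathbf 1),$$
$$\Gamma(a)=\Big\|\frac1n\sum_k\Lambda_k(a)\Big\|+2\alpha\|a\|+\delta\sum_ia_i .$$
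Let $\Gamma_j$ be the same expression with $\Lambda_j(a)$ replaced by $a$. Give user $j$ a maximizer $a_j$ of $u_j$ over the compact set $\{a\ge0:\Gamma_j(a)\le1\}$. This set does not depend on her report, so the mechanism is strategy-proof.

Let $\Psi$ be either $\Gamma$ or $\Gamma_j$. We claim that every maximizer $a$ of $u_j$ over $\{\Psi\le1\}$ satisfies $\Lambda_j(a)=a$. Each $\Lambda_k$ is nonnegative, nondecreasing and homogeneous. So $\Psi$ is homogeneous and
$$\Psi(b)\le2\|b\|,\qquad\Psi(b+v)\ge\Psi(b)+\delta\|v\|\qquad(b,v\ge0).$$
Write $a=sz_j+v$ with $s=N(a,z_j)>0$ and $v\ge0$, and let $g=\Psi(sz_j)$. The bundle $sz_j/g$ is available, so (11) gives $(1+\varepsilon)s\ge s/g$. Hence
$$\delta\|v\|\le1-g\le\varepsilon g\le2\varepsilon s.$$
Thus $\|v\|\le\alpha s$ and $s\le\|a\|\le(1+\alpha)s$. These bounds place $a$ between $\|a\|(z_j-\alpha\mathbf 1)$ and $\|a\|(z_j+\alpha\mathbf 1)$, which proves the claim.

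By the claim, $\Gamma=\Gamma_j$ at the maximizers of both problems. So $a_j$ also maximizes $u_j$ over the common menu $\{\Gamma\le1\}$, which gives envy-freeness.

For feasibility, let user $j$ attain $t=\max_k\|a_k\|$. For every $k$,
$$a_k\le t(z_k+\alpha\mathbf 1)\le\Lambda_k(a_j)+2\alpha t\,\mathbf 1.$$
Therefore $\|\frac1n\sum_ka_k\|\le\Gamma(a_j)\le1$.

Finally, let $D=\|\frac1n\sum_kz_k\|$, which lies in $[1/m,1]$. Since $\Gamma(\mathbf 1)\le D+\zeta$,
$$u_j(a_j)\ge\frac{u_j(\mathbf 1)}{D+\zeta}\ge(1-\omega)\,u_j(\mathbf 1).$$
By (11), every bundle $b_j$ with $u_j(b_j)\ge u_j(a_j)$ satisfies $b_j\ge z_j/\big((1+\varepsilon)(D+\zeta)\big)$. Hence
$$\lambda^*\ge\frac D{(1+\varepsilon)(D+\zeta)}\ge1-\varepsilon-m\zeta\ge1-\omega.\qquad\square$$

## References

[1] E. Azevedo, E. Budish, Strategy-proofness in the large, *Review of Economic Studies* 86 (2019).

[2] S. Barberà, M. Jackson, Strategy-proof exchange, *Econometrica* 63 (1995).

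[3] J. Bhagwati, Immiserizing growth: a geometrical note, *Review of Economic Studies* 25 (1958).

[4] R. Cole, V. Gkatzelis, G. Goel, Mechanism design for fair division: allocating divisible items without payments, *ACM EC* (2013), arXiv:1212.1522.

[5] J. Córdoba, P. Hammond, Asymptotically strategy-proof Walrasian exchange, *Mathematical Social Sciences* 36 (1998).

[6] G. Debreu, The coefficient of resource utilization, *Econometrica* 19 (1951).

[7] F. Echenique, A. Erlanson, A. Vakarova, Fairness and incentives in combinatorial assignment, arXiv:2611.31557 (2026).

[8] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, I. Stoica, Dominant resource fairness: fair allocation of multiple resource types, *NSDI* (2011).

[9] T. Hashimoto, The generalized random priority mechanism with budgets, *Journal of Economic Theory* 177 (2018).

[10] L. Hurwicz, On informationally decentralized systems, in *Decision and Organization*, North-Holland (1972).

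[11] C. Joe-Wong, S. Sen, T. Lan, M. Chiang, Multiresource allocation: fairness–efficiency tradeoffs in a unifying framework, *IEEE/ACM Transactions on Networking* 21 (2013).

[12] A. Kovalenkov, Simple strategy-proof approximately Walrasian mechanisms, *Journal of Economic Theory* 103 (2002).

[13] J. Lei, A. Singla, S. Mehrotra, A framework for stochastic fairness in dominant resource allocation with cloud computing applications, arXiv:2501.18051 (2025).

[14] J. Li, J. Xue, Egalitarian division under Leontief preferences, *Economic Theory* 54 (2013).

[15] Y. Lou, J. Luo, The price of strategyproofness in fair multi-resource allocation for cloud computing, arXiv:2609.38034 (2026).

[16] H. Moulin, S. Shenker, Serial cost sharing, *Econometrica* 60 (1992).

[17] D. Parkes, A. Procaccia, N. Shah, Beyond dominant resource fairness: extensions, limitations, and indivisibilities, *ACM Transactions on Economics and Computation* 3 (2015).

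[18] J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, *Journal of Mathematical Economics* 16 (1987).

[19] S. Serizawa, Inefficiency of strategy-proof rules for pure exchange economies, *Journal of Economic Theory* 106 (2002).

[20] Y. Sprumont, The division problem with single-peaked preferences: a characterization of the uniform allocation rule, *Econometrica* 59 (1991).

[21] H. Varian, Two problems in the theory of fairness, *Journal of Public Economics* 5 (1976).

[22] L. Zhou, Inefficiency of strategy-proof allocation mechanisms in pure exchange economies, *Social Choice and Welfare* 8 (1991).
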